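# A Spectral Formula for Wasserstein Identity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Li and Wu determined the worst-case sample complexity of identity testing in Wasserstein distance within a factor $\log^3(D/\varepsilon)$, where $D$ is the diameter. They also gave instance bounds, again up to logarithmic factors, for doubling null distributions.

We show that both problems are governed by one quantity: the largest Schatten $2/3$-quasinorm of the covariance of a random Lipschitz function. On spaces of bounded doubling dimension, the resulting formulas are tight up to constants, in the worst case and for every null distribution. On arbitrary metric spaces, and again for every null distribution, they are tight within $(\log\log(D/\varepsilon))^{7/2}$. No formula in terms of net sizes has this accuracy.

**Keywords:** Identity Testing, Instance Optimality, Wasserstein Distance, Doubling Dimension.

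## 1 Introduction

An identity tester knows a distribution $p$, samples an unknown distribution $q$, and must tell whether $q$ equals $p$ or is far from it. In $L_1$-distance on $k$ points, the worst-case cost is $\Theta(\sqrt k/\varepsilon^2)$ samples (Paninski, 2008; Valiant and Valiant, 2014). For an individual $p$, Valiant and Valiant showed that the cost is governed by the $2/3$-quasinorm of $p$, once its largest atom and a light tail are removed.

Deng, Li and Wu (2017) studied the same question in Wasserstein distance. As in their paper, $(X,d)$ is a finite metric space of diameter $D$. We take $0<\varepsilon\le D$.

**Definition 1 (Sample Complexity).** Let $W(p,q)$ be the least value of $\mathbb E\,d(x,y)$ over couplings of $p$ and $q$. Let $n^*(p,\varepsilon)$ be the least $n\ge1$ for which some $n$-sample test accepts $q=p$ and rejects every $q$ with $W(p,q)\ge\varepsilon$, each with probability at least $2/3$. Put $n^*(X,\varepsilon)=\max_p n^*(p,\varepsilon)$.

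A *well-separated $r$-net* is a maximal set whose pairwise distances exceed $r$. The main theorem of Deng, Li and Wu locates the worst-case complexity within a factor $\log^3(D/\varepsilon)$ of $\max_j4^j|N_j|^{1/2}$, where $N_j$ is a well-separated $2^j\varepsilon$-net. Their instance bounds assume that $p$ is a doubling measure, and they ask whether this assumption can be dropped.

**One Scale versus Many.** Net sizes measure how much transport can be hidden at one scale. An alternative can hide transport at many scales at once. These amounts add up only to the extent that a single Lipschitz function detects all of them. Corollary 20 gives two spaces with comparable net sizes whose complexities differ by a factor of at least order $\log(D/\varepsilon)$.

**The Resampling Method.** Convex duality gives a quadratic test together with a random Lipschitz function that certifies its limits. This certificate controls only second moments, so a different test might do better. To rule that out, we redraw the function independently in small regions, each time conditioning on a coarse record of its current shape there. The records let us glue the copies into one Lipschitz function, and the independence hides the corresponding alternative from every test.

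### 1.1 Main Contributions

**Definition 2 (Spectral Size).** For a random $1$-Lipschitz function $f$, put $\bar f=f-\int f\,dp$ and regard $\mathbb E\,\bar f\otimes\bar f$ as an operator on $L_2(p)$. Define
$$\mathcal S(p)=\max_f\Big(\operatorname{tr}\big(\mathbb E\,\bar f\otimes\bar f\big)^{2/3}\Big)^{3/2},\qquad \mathcal S(Y)=\sup_{p\text{ on }Y}\mathcal S(p).$$

The *doubling dimension* of $X$ is the least $\kappa\ge1$ such that every subset splits into at most $2^\kappa$ sets of at most half its diameter. Below, $C$ denotes universal constants, $C_\kappa$ denotes constants depending only on $\kappa$, and
$$\chi=\min\Big\{C_\kappa,\ C\big(\log\log(16D/\varepsilon)\big)^{7/2}\Big\}.$$

**Theorem 3 (Worst Case).** *Let $N$ be a well-separated $\varepsilon$-net of $X$ with $|N|\ge2$. Then*
$$\frac1C\,n^*(X,C\varepsilon)\ \le\ \frac{\mathcal S(N)}{\varepsilon^2}\ \le\ \chi\,n^*(X,\varepsilon/C).$$

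For an individual $p$, the net must be coarser where $p$ is sparse. Write $m(x,r)=p(B(x,r))$ for the mass of a closed ball.

**Definition 4 (Rounding).** For $x\in\operatorname{supp}p$, with $\sup\emptyset=0$, let
$$h_\lambda(x)=\sup\Big\{r\min\Big(1,\sqrt{\tfrac{r}{\lambda\,m(x,r)}}\Big):\ r>0,\ m(x,r)\le\tfrac12\Big\}.$$
Let $\lambda_\varepsilon$ be the least $\lambda\ge\varepsilon$ with $\int h_\lambda\,dp\le\varepsilon$, and put $h=\varepsilon+h_{\lambda_\varepsilon}$. Scan the support in increasing order of $h$, and keep $x$ unless a point already kept lies within $4h(x)$ of it. Let $\pi$ send each point of $X$ to a nearest kept point, and let $p_\varepsilon=\pi_\#p$.

**Theorem 5 (Every Instance).** *For every distribution $p$ on $X$,*
$$\frac1C\,n^*(p,C\varepsilon)\ \le\ \frac D\varepsilon+\sqrt{\frac{\lambda_\varepsilon}{\varepsilon}}+\frac{\mathcal S(p_\varepsilon)}{\varepsilon^2}\ \le\ \chi\,n^*(p,\varepsilon/C).$$

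**Why This Formula?** For the discrete metric, $\mathcal S(p)$ is comparable to $\|p^{-\max}\|_{2/3}$, and rounding plays the role of deleting the tail. Theorem 5 is thus a metric version of the Valiant–Valiant theorem. Like that theorem, it allows a universal constant factor in $\varepsilon$.

Nothing is assumed about $p$. The doubling condition of Deng, Li and Wu forces $\kappa$ to be bounded, so all logarithms disappear in their setting. They also disappear for arbitrarily singular distributions in a Euclidean space of fixed dimension.

### 1.2 Other Related Work

Multiscale testing in earthmover distance goes back to Do Ba, Nguyen, Nguyen and Rubinfeld (2011). The closest recent work is by Lee, Kim and Park (2026). They refine the covering-number bounds, remove the logarithms on cubes of dimension other than four, and find the sharp logarithm in dimension four for bounded densities. On general spaces their bounds concern the worst case and keep a logarithmic gap. For $L_1$-testing, the split into a bulk and a tail is developed by Balakrishnan and Wasserman (2019), and Zhang (2026) describes recent formulas at the exact radius.

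Our tester is a kernel test in the sense of Gretton et al. (2012), with the kernel chosen by an extremal argument in the style of John and Lewis. The lower bounds use Ingster's second-moment method and Paninski's random signs. Carving with exponential radii is due to Bartal (1996). Passing to a large subset that is padded at all levels follows Mendel and Naor (2007). The greedy rounding is the usual filtering step from facility location.

## 2 Preliminary

We write $\lesssim$ and $\lesssim_\kappa$ for inequalities up to $C$ and $C_\kappa$. For a signed measure $\mu$ of total mass zero, $\|\mu\|_W$ is the supremum of $\int f\,d\mu$ over $1$-Lipschitz $f$. Kantorovich duality gives $W(p,q)=\|p-q\|_W$. Real Lipschitz functions extend from subsets with the same constant, and we extend them without comment.

Unmarked norms and inner products of functions are those of $L_2(p)$. A prime on a random object denotes an independent copy. For a random function $f$, put
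$$[f]_s=\big(\operatorname{tr}(\mathbb E f\otimes f)^{s/2}\big)^{1/s}.$$
This Schatten norm is monotone in $\mathbb Ef\otimes f$ and does not increase under orthogonal projections. The inequalities of Hölder and Jensen give the following standard facts.

**Lemma 6.** *We have $\mathbb E\langle f,g\rangle\le[f]_{4/3}[g]_4$ and $[g]_4^4=\mathbb E\langle g,g'\rangle^2$. If $g$ takes values in a space of dimension $J$, then $\mathbb E\|g\|^2\le\sqrt J\,[g]_4^2$. If $P$ is an orthogonal projection of rank at most $J$ and $0<s<1$, then $\operatorname{tr}\big(P(\mathbb Ef\otimes f)^s\big)\le J^{1-s}(\mathbb E\|Pf\|^2)^s$.*

**Definition 7 (Regularity).** A distribution $p$ with support $Y$ is *$(\lambda,\varepsilon)$-regular* if some $h:Y\to[\varepsilon,\infty)$ satisfies $\int h\,dp\le4\varepsilon$, $d(x,y)\ge h(x)$ for distinct $x,y\in Y$, and
$$m(x,r)\ge\frac r\lambda\max\Big(1,\frac r{h(x)}\Big)^2\qquad\text{whenever }x\in Y\text{ and }m(x,r)\le\tfrac12.\tag{1}$$

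**Lemma 8.** *The rounding $p_\varepsilon$ is $(8\lambda_\varepsilon,\varepsilon)$-regular, and $\int d(x,\pi x)\,dp\le8\varepsilon$.*

*Proof.* Distinct kept points satisfy $d(z,z')>4\max(h(z),h(z'))$. Each $x\in\operatorname{supp}p$ is within $4h(x)$ of a kept point $z'$ with $h(z')\le h(x)$. If $\pi x\ne z'$, then $4h(\pi x)<d(\pi x,z')\le8h(x)$. Hence $d(x,\pi x)\le4h(x)$ and $h(\pi x)\le2h(x)$, which gives both integral bounds.

For a kept $z$, put $s=\max(r/2,2h(z))$. Then $\pi$ maps $B(z,s)$ into $B(z,r)$. If $p_\varepsilon(B(z,r))\le1/2$, the definition of $h_\lambda$ gives
$$p_\varepsilon(B(z,r))\ge m(z,s)\ge \frac{s^3}{\lambda_\varepsilon h(z)^2},$$
and (1) follows. ∎

**Definition 9.** A random function $g$ is *$n$-hidden* if $|g|\le1$, $\int g\,dp=0$ and $\mathbb Ee^{n\langle g,g'\rangle}\le2$. We say that $p$ satisfies $H(n,\varepsilon)$ if $\mathbb E\|gp\|_W\le\varepsilon$ for every $n$-hidden $g$.

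**Lemma 10.** *If $n^*(p,\varepsilon)\le n$, then $p$ satisfies $H(n,C\varepsilon)$.*

*Proof.* For an integer $t\ge1$, a majority vote of $t^2$ runs errs with probability at most $e^{-t^2/18}$. Apply it to the random alternative $(1+g/t)p$. Under $p$, the likelihood ratio of this mixture has second moment $\mathbb E(1+\langle g,g'\rangle/t^2)^{nt^2}\le2$. By Cauchy–Schwarz, the mixture is rejected with probability at most $\sqrt2e^{-t^2/36}$. Thus $\mathbb P(\|gp\|_W\ge t\varepsilon)\lesssim e^{-t^2/36}$. Sum over $t$. ∎

We also use the following known bound.

**Theorem 11 (Paninski, 2008).** *For $k\ge2$ and $\eta\le1/10$, testing uniformity on $k$ points against total variation distance at least $\eta$ requires $\Omega(\sqrt k/\eta^2)$ samples.*

## 3 Wasserstein Identity Testing

Both theorems follow from three propositions.

**Proposition 12.** *Suppose that $\bar p=\pi_\#p$ is $(\lambda,\varepsilon)$-regular with support $\pi(X)$, and that $\int d(x,\pi x)\,dp\le8\varepsilon$. Then $n^*(p,C\varepsilon)\lesssim D/\varepsilon+\sqrt{\lambda/\varepsilon}+\mathcal S(\bar p)/\varepsilon^2$.*

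**Proposition 13.** *If $n^*(p,\varepsilon)\le n$, then $D\lesssim n\varepsilon$ and $\int h_{n^2\varepsilon}\,dp\lesssim\varepsilon$.*

**Proposition 14.** *If $p$ is $(n^2\varepsilon,\varepsilon)$-regular and satisfies $H(n,9\varepsilon)$, then $\mathcal S(p)\le\chi\,n\varepsilon^2$.*

*Proof of Theorem 5.* The left inequality follows from Lemma 8 and Proposition 12.

For the right one, let $n=3n^*(p,\varepsilon/C)$ with $C$ large. Proposition 13 gives $D\lesssim n\varepsilon$ and $8\lambda_\varepsilon\le n^2\varepsilon$, and Lemma 10 gives $H(n,\varepsilon)$ for $p$. If $g$ is $n$-hidden for $p_\varepsilon$, then $g\circ\pi$ is $n$-hidden for $p$, and $\|gp_\varepsilon\|_W\le\|(g\circ\pi)p\|_W+8\varepsilon$. So Proposition 14 applies to $p_\varepsilon$. ∎

*Proof of Theorem 3.* Let $N_j$ be a well-separated $2^j\varepsilon$-net of $N$ for $j\ge0$, and put
$$n_1=\max\{4^j|N_j|^{1/2}:|N_j|\ge2\}.$$
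Independent values $\pm2^{j-1}\varepsilon$ on $N_j$, under the uniform distribution, show that $n_1\lesssim\mathcal S(N)/\varepsilon^2$. Theorem 11 with $\eta=2^{-j}/10$ shows that $n_1\lesssim n^*(X,\varepsilon/10)$.

We have $(\operatorname{diam}N/\varepsilon)^2\lesssim n_1$, so $|N_j|\lesssim n_1^216^{-j}$ whenever $2^j\varepsilon\le\operatorname{diam}N$. Let $\nu=\sum_{j\ge0}2^{-j-1}\mathrm{Unif}(N_j)$. Then for every $p$ on $N$, the mixture $\tilde p=(p+\nu)/2$ is $(Cn_1^2\varepsilon,\varepsilon)$-regular, with $h\equiv\varepsilon$.

For the left inequality, move each sample to its nearest point of $N$, and with probability $1/2$ replace it by a draw from $\nu$. Distributions at distance $W$ remain at distance at least $W/2-\varepsilon$. Apply Proposition 12 on $N$, with $\pi$ the identity.

For the right inequality, Lemma 10 and Proposition 14 give $\mathcal S(\tilde p)\lesssim\chi\varepsilon^2n^*(X,\varepsilon/C)$. The nonzero spectrum of $\mathbb E\bar f\otimes\bar f$ is that of the form $a\mapsto\operatorname{Var}_p(\mathbb E[af])$ on scalar random variables $a$. Since $\operatorname{Var}_p\le2\operatorname{Var}_{\tilde p}$, we get $\mathcal S(p)\le2\mathcal S(\tilde p)$. ∎

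### 3.1 The Upper Bound

We dominate $\|\cdot\|_W$ by two Hilbert norms on the measures of mass zero on $Y=\operatorname{supp}p$. The first controls the variance under the null, and the second controls the effect of a single sample.

**Lemma 15.** *There is a positive operator $K$ on the mean-zero functions with $\|K\|_{HS}=\mathcal S(p)$ and $\|gp\|_W^2\le\langle g,Kg\rangle$.*

*Proof.* Let $\Sigma$ maximize $\operatorname{tr}\Sigma^{2/3}$ over the convex hull of the operators $\bar f\otimes\bar f$, and let $T=\mathcal S(p)^{2/3}$ be the maximum. The hull contains a positive definite operator and $t^{2/3}$ has infinite slope at $0$, so $\Sigma$ is invertible. First-order optimality gives $\langle\bar f,\Sigma^{-1/3}\bar f\rangle\le T$ for every $1$-Lipschitz $f$. By Cauchy–Schwarz, $K=T\Sigma^{1/3}$ works. ∎

**Lemma 16.** *If $p$ is $(\lambda,\varepsilon)$-regular, there is a Hilbert norm $|\cdot|\ge\|\cdot\|_W$ with $|\delta_x-\delta_y|\lesssim\sqrt{\lambda\varepsilon}+D$ for all $x,y\in Y$.*

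*Proof.* Put $R_l=2^lh$. Call $x$ *$l$-stable* if $h>h(x)/2$ on the open ball of radius $R_l(x)$ about $x$. Scan the $l$-stable points by increasing $h$, and greedily select a set $Z_l$ whose balls $B(z,R_l(z)/3)$ are disjoint. Note that $Z_0=Y$.

From an unstable point we can halve $h$ by moving less than $R_l$. Repeating this reaches a stable point, so there is a map $\pi_l:Y\to Z_l$ with $d(x,\pi_lx)\le3R_l(x)$. Put $\mu_0=\mu$ and $\mu_l=(\pi_l)_\#\mu_{l-1}$. Summing over the indices before the first $l$ with $|Z_l|=1$,
$$\|\mu\|_W\le\sum_la_l\|\mu_l\|_{\ell_2},\qquad a_l=6\Big(\sum_{z\in Z_l}R_l(z)^2\Big)^{1/2}.$$

If the ball $B$ of $z$ has mass at most $1/2$, then (1) and stability give $R_l(z)^2\le54\lambda2^{-l}\int_Bh\,dp$. At each level at most one center $z_l$ has a heavier ball, and $R_l(z_l)<3D$.

For $k\ge l+2$, such centers satisfy $R_k(z_k)\ge2R_l(z_l)$. Otherwise $d(z_k,z_l)<R_l(z_l)$, since the two balls meet. Stability then gives $h(z_k)>h(z_l)/2$, a contradiction.

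Hence $\sum_la_l\lesssim\sqrt{\lambda\varepsilon}+D$. Take $|\mu|^2=(\sum_la_l)\sum_la_l\|\mu_l\|_{\ell_2}^2$. ∎

Apply both lemmas to $\bar p$, and define the Hilbert norm
$$\|\mu\|_*^2=2\inf\{\langle g,Kg\rangle+|\nu|^2:\ \mu=g\bar p+\nu\}.$$
It dominates $\|\cdot\|_W$ and is at most $\sqrt2$ times either of the two norms. With $e(x)=d(x,\pi x)$, define the feature map
$$\Phi(x)=\big(\delta_{\pi x}-\bar p,\ e(x)-\mathbb E_pe\big),$$
where the first coordinate carries $\|\cdot\|_*$.

> **Algorithm 1 (Spectral Tester).**
> 1. Let $n$ be a large constant multiple of $D/\varepsilon+\sqrt{\lambda/\varepsilon}+\mathcal S(\bar p)/\varepsilon^2$.
> 2. Draw two independent batches of $\mathrm{Poisson}(n)$ samples. Let $U$ and $V$ be the sums of $\Phi/n$ over the two batches.
> 3. Repeat step 2 a constant number of times. Reject if $|\langle U,V\rangle|\ge C\varepsilon^2$ in more than a fixed fraction of the repetitions.

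*Proof of Proposition 12.* By the choice of $n$,
$$\|\Phi\|\le n\varepsilon,\qquad \big(\mathbb E_{p\otimes p}\langle\Phi(x),\Phi(y)\rangle^2\big)^{1/2}\le2\mathcal S(\bar p)+8D\varepsilon\le n\varepsilon^2.$$
Also $W(p,q)\le16\varepsilon+2\|\mathbb E_q\Phi\|$.

Let $\psi=\Phi(x)/n$ with $x\sim q$, and put
$$M=\mathbb EU\otimes U=(\mathbb E_q\Phi)^{\otimes2}+n\,\mathbb E\psi\otimes\psi,\qquad v=\|M\|_{HS}.$$
Then $\mathbb E\langle U,V\rangle^2=v^2$. Under the null, $v\le\varepsilon^2$. In general, $v\ge\|\mathbb E_q\Phi\|^2$.

The cumulants of a compound Poisson variable give, for fixed $u$,
$$\mathbb E\langle u,V\rangle^4\lesssim\langle u,Mu\rangle^2+n\,\mathbb E\langle u,\psi\rangle^4.\tag{2}$$
Averaging (2) over $u\sim\mathcal N(0,M)$ gives $\mathbb E\langle U,MU\rangle^2\lesssim v^4+n\mathbb E\langle\psi,M\psi\rangle^2$. Now apply (2) with $u=U$, and again with $u=\psi$. Since $\|\psi\|\le\varepsilon$,
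$$\mathbb E\langle U,V\rangle^4\lesssim v^4+n\mathbb E\langle\psi,M\psi\rangle^2+n^2\mathbb E\langle\psi,\psi'\rangle^4\le v^4+\varepsilon^2v^3+\varepsilon^4v^2.$$

If $v\ge\varepsilon^2$, Paley–Zygmund yields $\mathbb P(|\langle U,V\rangle|\ge v/2)\ge c_0$ for a universal $c_0>0$. Under the null, Chebyshev gives $\mathbb P(|\langle U,V\rangle|\ge C\varepsilon^2)\le c_0/2$. Constantly many repetitions therefore separate $q=p$ from $W(p,q)\ge C'\varepsilon$. Capping the number of samples at a large multiple of $n$ adds an arbitrarily small error. ∎

### 3.2 Lower Bound over General Metric Space

All sets in the rest of the section lie in $Y=\operatorname{supp}p$.

**Definition 17 (Separated Forest).** Consider a rooted forest whose nodes, called *cells*, are nonempty sets $c$ with *gaps* $\delta_c>0$. The same set may occur as several nodes. Put
$$c^+=\{d(\cdot,c)\le\delta_c/4\},\quad c^{++}=\{d(\cdot,c)<\delta_c/2\},\quad m_c=p(c^+),\quad\sigma_c=\delta_c\sqrt{m_c}.$$
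The forest is *separated* if:

- each child is a subset of its parent and has at most a quarter of its gap;
- any two siblings, and any two roots, satisfy $d(c,c')\ge\max(\delta_c,\delta_{c'})$;
- every root has $p(c^{++})\le1/2$.

**Lemma 18.** *Assume $H(n,\varepsilon)$ and let $B\ge1$. Suppose that along every branch of a separated forest,*
$$\sum_c\big((1+\deg c)\,\delta_c/m_c\big)^{1/3}\le B(n^2\varepsilon)^{1/3},$$
*where $\deg c$ counts children. Then $\sum_c\sigma_c^{4/3}\lesssim B^4(n\varepsilon^2)^{2/3}$, the sum being over all cells.*

*Proof.* Replacing $\varepsilon$ by $B^3\varepsilon$, assume $B=1$. Let $\hat c=Y$ for a root, and $\hat c=b^+$ for a child of $b$. The sets $c^{++}$ of siblings are disjoint subsets of $\hat c$.

Call $c$ *light* if $p(c^{++})\le p(\hat c)/2$. Roots are light. Each cell has at most one child that is not light, and that child has at most a quarter of its $\sigma$. So it suffices to bound $Q=\sum_{\text{light}}\sigma_c^{4/3}$. Suppose $Q\ge(n\varepsilon^2)^{2/3}$.

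With independent signs $\xi_c$, and with sums over light cells, put
$$\psi_c=\frac{1_{c^+}-m_c1_{\hat c}/p(\hat c)}{\sqrt{m_c}},\qquad g=Q^{-1/4}\sum\xi_c\sigma_c^{1/3}\psi_c,$$
$$\phi_c=\min\big\{\delta_c/4,\ (\delta_c/2-d(\cdot,c))_+\big\},\qquad F=\sum\xi_c\phi_c.$$

The function $F$ is $10$-Lipschitz. Indeed, the cells with $\phi_c(x)\ne0$ lie on one branch, so those with $\delta_c\le8d(x,y)$ contribute at most $8d(x,y)$ to $|F(x)-F(y)|$. If a cell with a larger gap contributes, then both points are farther than $\delta_c/8$ from it, and none of its descendants contributes. There are at most two such cells.

Since $\langle\phi_c,\psi_c\rangle\ge\sigma_c/8$, we have $\mathbb E\langle F,g\rangle\ge Q^{3/4}/8$.

The vectors $\psi_c$ of siblings are projections of orthonormal vectors, and different sibling groups are orthogonal. Hence the Gram matrix $A$ of the summands of $g$ has $\|A\|_{HS}\le1$. Comparing signs with Gaussians gives
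$$\mathbb Ee^{\langle g,g'\rangle/9}\le\det(I-A^2/81)^{-1/2}\le2.$$
By Hölder, $\sum_{c\text{ child of }b}\delta_c^{1/3}m_c^{2/3}/m_b\le(\delta_b\deg b/m_b)^{1/3}$. The corresponding sum over the roots is at most $\max_c(\delta_c/m_c)^{1/3}$. Thus $|g|\le3Q^{-1/4}(n^2\varepsilon)^{1/3}\le3\sqrt n$. So $g/(3\sqrt n)$ is $n$-hidden, and $Q^{3/4}\lesssim\sqrt n\,\varepsilon$. ∎

*Proof of Proposition 13.* Some $y\in X$ has $\int d(x,y)\,dp\ge D/2$. With $n$ samples, $p$ cannot be told from $(1-\frac1{4n})p+\frac1{4n}\delta_y$. Hence $D\le8n\varepsilon$.

Put $\lambda=n^2\varepsilon$ and $K=2^{12}$. For $t\ge1$, let $R_t(x)$ be the largest $r\in2^{\mathbb Z}$ with $m(x,r)\le\min(1/2,tr/\lambda)$, or $0$ if there is none. Put $I_t=\int R_t\,dp$. We first show that
$$I_{Kt}\le8I_t+Ct^{1/3}\varepsilon.\tag{3}$$
Write $R=R_{Kt}$. Points with $R>8R_t$ satisfy $m(x,R/8)>tR/(8\lambda)$. Scan them by decreasing $R$, and select a point unless it lies in $B(z,R(z))$ for an earlier selected $z$. The selected singletons, with gaps $R(z)$, form a separated forest of roots. Lemmas 10 and 18 give $\sum_zR(z)^2\lesssim\lambda\varepsilon t^{-2/3}$. The points with $R>8R_t$ therefore contribute at most
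$$\sum_zR(z)\,m(z,R(z))\lesssim t^{1/3}\varepsilon$$
to $I_{Kt}$. This proves (3).

Next we bound $I_1$. Let $E_r=\{R_K=r\}$ and $M_r=\lfloor\lambda p(E_r)/(100r)\rfloor$. The sets with $M_r=0$ contribute $O(D^2/\lambda)=O(\varepsilon)$ to $I_1$. Let $E$ be the union of the others.

Put $\alpha=\min\{1,\sqrt{\varepsilon/(1000I_K)}\}$. Form a random $q$ by replacing each $\alpha p|_{E_r}$, for $E_r\subset E$, with $M_r$ equal atoms placed independently according to $p(\cdot\mid E_r)$. Each atom has mass between $100\alpha r/\lambda$ and $200\alpha r/\lambda$. Among $n$ samples, some atom is drawn twice with probability at most $100n^2\alpha^2I_K/\lambda\le0.1$. Outside this event the samples can be coupled with independent samples from $p$.

On $B(x,R_1(x)/2)$ we have $R_K\ge R_1(x)/2$, so this ball contains at most $1/50$ of an atom in expectation. Use the distance to the atoms as a test function. By Markov's inequality, $W(p,q)\ge0.4\,\alpha\int_ER_1\,dp$ with probability at least $0.9$. This bound must be less than $\varepsilon$, since otherwise the mixture is rejected with probability at least $0.6>1/3+0.1$.

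Thus $I_1\lesssim\varepsilon+\sqrt{\varepsilon I_K}$. With (3), this gives $I_1\lesssim\varepsilon$ and then $I_{K^j}\lesssim16^j\varepsilon$. Finally, sorting the radii $r$ by the size of $\lambda m(x,r)/r$ gives $h_\lambda\lesssim\sum_{j\ge0}64^{-j}R_{K^j}$. ∎

**The extremal function.** The two bounds in Proposition 14 share the following setup. Assume $|Y|\ge2$ and put $\lambda=n^2\varepsilon$. Let $x_0$ be the center of a smallest ball of mass greater than $1/2$. Every other such ball meets it, so
$$m(x,r)\le1/2\quad\text{when }r<d(x,x_0)/2.\tag{4}$$
Let $T$ be the maximum of $[f]_{4/3}^{4/3}$ over random $1$-Lipschitz functions vanishing at $x_0$. Then $\mathcal S(p)\le T^{3/2}$.

Fix a maximizer $f=f(\omega)$, which by Carathéodory's theorem may be taken to have finitely many values. Put $\Sigma=\mathbb Ef\otimes f$ and $g=\Sigma^{-1/3}f$, inverting on the range of $\Sigma$. For an orthogonal projection $P$, let $\gamma(P)=\operatorname{tr}(P\Sigma^{2/3})$. Since $\mathbb Eg\otimes g=\Sigma^{1/3}$, Lemma 6 gives, for $P$ of rank at most $J$,
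$$[Pg]_4^4\ \le\ \gamma(P)=\mathbb E\langle Pf,Pg\rangle\ \le\ J^{1/3}\max_\omega\|Pf\|^{4/3}.\tag{5}$$

*Proof of Proposition 14, doubly logarithmic bound.* Scale the metric so that $n\varepsilon^2=1$. Put $L=C\log(16D/\varepsilon)$ with $C$ large. We prove $T\lesssim(\log L)^{7/3}$.

**Step 1: Clusters.** Let $b=1000$ and $r_i=b^{i-3}\varepsilon$. A cluster $u$ of level $i$ has scale $r_u=r_i$, mass $m_u=p(u)$ and a center $z_u$, and it lies in $B(z_u,2r_u)$. Put $\sigma_u=r_u\sqrt{m_u}$ and $s_u=\sigma_u^{4/3}$. Level $0$ consists of the singletons of $Y\setminus\{x_0\}$. We pass from level $i$ to level $i+1$ as follows.

1. Clusters with $d(z_u,x_0)\le b^2r_i$ become roots and take no further part.
2. Any other cluster $u$ is *dominant* if $s_u\ge L^{-3}\sum s_v$, where $v$ runs over all level-$i$ clusters with $d(z_u,z_v)\le20r_i$.
3. Treat the dominant and the non-dominant clusters separately, in order of decreasing mass. Each cluster still unassigned becomes a *leader*. It absorbs all unassigned clusters of its kind with centers within $r_{i+1}$ of its own, and the union inherits its center.

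There are at most $L$ levels. Every cluster has $d(z_u,x_0)>br_u$, and all clusters of level $0$ are leaders.

Suppose that each set $E_j$ lies in a cluster of scale at least $\delta_j$, and that $d(E_j,E_k)\ge\max(\delta_j,\delta_k)$ for $j\neq k$. Then (1), (4) and Lemma 18 give
$$\sum_j\big(\delta_j^2\,p(E_j)\big)^{2/3}\lesssim1.\tag{6}$$
In particular, the leaders of any one level have $\sum s_u\lesssim1$.

If $u$ has children $v$ and leading child $v_0$, then $m_u\le m_{v_0}^{1/3}\sum_vm_v^{2/3}$. Hence
$$s_u\le b^{4/3}s_{v_0}^{1/3}\Big(\sum_vs_v\Big)^{2/3}\le Cs_{v_0}+\frac12\sum_vs_v.\tag{7}$$
Let $\mathcal L_t(u)$ be the set of leaders $t$ levels below $u$. For $u$ of positive level, iteration gives
$$s_u\lesssim\sum_{t\ge1}2^{-t}\sum_{v\in\mathcal L_t(u)}s_v.\tag{8}$$
So $\sum s_u\lesssim1$ on each level.

The non-dominant leaders of a level have disjoint $20r_i$-neighborhoods, so their total is $O(L^{-3})$. By (7) and Hölder, the clusters with non-dominant children have total $O(1/L)$ per level, and $O(1)$ altogether.

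For a dominant $v$, the ball $B(z_v,10r_v)$ is covered by clusters of its level. Therefore
$$10r_v/\lambda\le m(z_v,10r_v)\le L^5m_v.\tag{9}$$

**Step 2: Classes.** For a root $u$, let $\psi_u=1_u/\sqrt{m_u}$. Order each sibling group by decreasing mass, with the leader first. For a non-leading child $u$, let $\psi_u$ be the unit mean-zero function that is constant on $u$, constant on the union of its earlier siblings, and zero elsewhere.

These vectors form an orthonormal basis of $L_2(Y\setminus\{x_0\})$. They satisfy $|\psi_u|\le m_u^{-1/2}$ and $|\langle\psi_u,f\rangle|\lesssim\sigma_u$. With $\gamma_u=\langle\psi_u,\Sigma^{2/3}\psi_u\rangle$, Lemma 6 gives
$$T=\sum_u\gamma_u,\qquad\gamma_u\lesssim s_u,\qquad\mathbb E\langle\psi_u,g\rangle^2\lesssim\sigma_u^{2/3}.$$

Put $a_u=(r_u/(\lambda m_u))^{1/3}$, so that $s_u=r_um_ua_u/\varepsilon$. Discard the indices $u$ that have non-dominant children or $a_u\le\varepsilon/D$. Their total is $O(1)$. For the rest, (9) and $s_u\lesssim1$ give $\varepsilon/D<\max(\sigma_u,a_u)\lesssim L^2$.

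Cover this range by consecutive intervals $(\tau/\Theta,\tau]$, where $\Theta=2$ if $\tau>L^{-1300}$ and $\Theta=\tau^{-1/100}$ otherwise. Classify $u$ by the interval containing $\max(\sigma_u,a_u)$ and by which term attains the maximum. There are $O(\log L)$ classes. It remains to prove, for each class $\mathcal A$,
$$\sum_{u\in\mathcal A}\gamma_u\lesssim A^{4/3},\qquad\text{where }A=\ln(20L^4).\tag{10}$$

**Step 3: Carving.** List the children $v$ of members of $\mathcal A$ by decreasing scale. Give each an independent radius $R_v=r_v(3+\min(1,\eta_v))$, with $\eta_v$ exponential of rate $A$. Put $\delta_v=r_v/(10A)$. The *piece* $Q_v$ is $B(z_v,R_v-\delta_v)$ minus all earlier balls $B(z_{v'},R_{v'})$. Any two pieces are separated by the larger of their gaps.

Let $S$ have diameter at most every $\delta_v$ under consideration. By memorylessness, the ball of $v$ meets $S$ while $S\not\subset B(z_v,R_v-\delta_v)$ with probability at most $\frac15\mathbb P(\text{it meets }S)+e^{-A}$. By dominance, at most $L^3$ balls of each level can meet $S$. Hence
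$$\mathbb P(\text{some ball meets }S\text{, and the piece of the first such ball does not contain }S)\le\tfrac14.\tag{11}$$

Call a ball *large* for $u\in\mathcal A$ if $r_v\ge L^7r_u$. Call $u$ *free* if no large ball meets $\operatorname{supp}\psi_u$, and *captured* if this support lies in the piece of a large ball. By (11), one of the two holds with probability at least $3/4$. It suffices to bound the expected total of each kind by $O(A^{4/3})$.

**Step 4: Free clusters.** Condition on the large radii and suppose that $u$ is free. Each point of $u$ lies in the ball of a child of $u$. By (11), with probability at least $3/4$ it lies in a piece of scale $b^jr_u$, where $-1\le j\lesssim\log L$. By (8), the expected total of the free clusters is at most a constant times
$$\sum_{t\ge1}2^{-t}\sum_j\mathbb E\sum_{u\in\mathcal A}\ \sum_{v\in\mathcal L_t(u)}\ \sum_{Q\text{ of scale }b^jr_u}\big(r_v^2\,p(v\cap Q)\big)^{2/3}.$$
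Fix $t$, $j$ and the kind of the leader $v$. Then (6) applies to the sets $v\cap Q$, with gaps $\min(r_v,\delta_Q)\gtrsim r_v\min(1,b^j/A)$. The whole expression is therefore $\lesssim\sum_j\max(1,A/b^j)^{4/3}\lesssim A^{4/3}$.

**Step 5: Captured clusters.** Fix the radii. Roots are too close to $x_0$ to be captured, so each captured $\psi_u$ has mean zero.

Suppose $u$ is captured in $Q_v$. Since $u$ and the parent of $v$ belong to the same class, $m_u\gtrsim\Theta^{-3}m_vr_u/r_v$. By (9), $Q_v$ captures $O(L^5\Theta^3r_v/r)$ clusters of scale $r$. By Hölder, these have
$$\sum s_u\lesssim L^5\Theta\,(r/r_v)\,s_v.$$
Since $\sum_vs_v\lesssim L$, the clusters with $r_u\le r_v/(L^6\Theta)$ contribute $O(1)$ in all. If $\Theta=2$, this covers every captured cluster.

Otherwise each piece has at most $J\lesssim L^{11}\Theta^4$ captured clusters left, and $JL\le\tau^{-1/20}$. Let $P_v$ project onto their vectors $\psi_u$, and put $\Gamma=\sum_v\gamma(P_v)$. We may assume $\Gamma\ge1$.

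Give each piece an independent copy $\omega_v$ and an independent sign $\xi_v$. Let $g_v=\xi_vP_vg(\omega_v)$, but reset it to zero if one of its coefficients exceeds $L\sqrt J\sigma_u^{1/3}$ in absolute value. A reset has probability $O(L^{-2})$. We have
$$\|g_v\|^2\le J^2L^2\tau^{2/3}\le1,\qquad|g_v|\le J^{3/2}L\tau\sqrt n\le\sqrt n,\qquad\mathbb E\langle g_v,g_v'\rangle^2\le\gamma(P_v).$$
The variables $\langle g_v,g_v'\rangle$ are independent and symmetric. Hence $\sum_vg_v/(2\Gamma^{1/4}\sqrt n)$ is $n$-hidden.

Define $F=\xi_v\big(f(\omega_v)-f(\omega_v)(z_v)\big)$ on $Q_v$. This function is $O(A)$-Lipschitz. By Cauchy–Schwarz, the resets change $\mathbb E\langle F,\sum_vg_v\rangle$ by $O(\sum_us_u/L)=O(1)$. Now $H(n,9\varepsilon)$ gives $\Gamma-C\lesssim A\Gamma^{1/4}$, which proves (10). ∎

### 3.3 Optimal Instance Sample Complexity Provided Bounded Doubling Dimension

The preceding proof treats each class separately. To obtain a constant, we construct one perturbation that acts on all scales together.

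*Proof of Proposition 14, bound $C_\kappa$.* Keep the extremal pair $f,g$, but now scale the metric so that $T=1$. Put $\beta=\sqrt n\,\varepsilon$. We must show $\beta\gtrsim_\kappa1$, so assume $\beta\le1$.

Let $w(E)=\gamma(P)$, where $P$ is multiplication by $1_E$. This is a probability measure with $w(x_0)=0$. Fix $\alpha=1/(2\kappa)$, $\theta=10^{-4}/\kappa$, and an integer $\ell_0$ that is large in terms of $\kappa$.

**Step 1: A separated forest.** Split each annulus $\{2^s\le d(\cdot,x_0)<2^{s+1}\}$ into $C_\kappa$ sets of diameter at most $2^{s-3}$, and keep the one of largest $w$-measure. Retain only the better parity of $s$, and delete the points of weight zero. The resulting sets are the roots. The root in annulus $s$ has scale $i_c=s-3$, and the total weight of the roots is $\gtrsim_\kappa1$.

Call $i$ a *branching scale* of $x$ if $w(B(x,2^{i+3}))\ge2w(B(x,2^{i-1}))$. For $x$ in a root of scale $i_0$, let $u(x,i)$ count its branching scales in $[i+4,i_0]$. Put
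$$v(x,i)=\max\{0,\ i-\log_2h(x)\},\qquad\ell(x,i)=\ell_0+\lfloor\theta\min\{u(x,i),v(x,i)\}\rfloor.$$
Taking branching scales in one residue class modulo $4$ shows that
$$w(B(x,2^{i+3}))\le2^{-u(x,i)/4}.\tag{12}$$

For a cell $c$ of scale $i_c$, define
$$\ell_c=\max_{x\in c}\ell(x,i_c),\qquad v_c=\max_{x\in c}v(x,i_c),\qquad\delta_c=2^{i_c}\ell_c^{-\alpha}.$$
Singletons are leaves. The children of any other cell $c$ are formed as follows.

1. Choose an integer $i$ uniformly with $\ell_c\le i_c-i<2\ell_c$, and put $r=2^i$.
2. Build a well-separated $r$-net of $Y$ greedily, in decreasing order of $w(B(z,r))$.
3. Draw $R$ uniformly from $[2r,3r]$. Partition $Y$ by assigning each point to the first net point within distance $R$.
4. Keep the points $x\in c$ for which $B(x,r\,\ell(x,i)^{-\alpha})$ lies in a single part. The kept points of each part form a child of scale $i$.

Every cell has diameter at most $6\cdot2^{i_c}$. For each possible $i$ we have $\ell(x,i)\le2\ell_c$, so $\ell$ at most doubles from parent to child. The forest is separated, by construction and (4).

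We next bound the probability that a point $x$ of a root is ever lost. Suppose $i$ is not a branching scale of $x$. Then every $z$ with $3r/2<d(z,x)\le7r$ has $w(B(z,r))<w(B(x,r))$. Some net point $z$ within $r$ of $x$ has $w(B(z,r))\ge w(B(x,r))$. So the first net point within $7r$ of $x$ is within $3r/2$, and its part contains $B(x,r/2)$. In this case $x$ is kept.

At a branching scale, $x$ is lost with probability $\lesssim_\kappa\ell(x,i)^{-\alpha}$, because only $C_\kappa$ net points lie within $4r$ of it.

Consider the cells on the branch of $x$ for which a given $i$ is a possible choice. Their values $i_c-i$ at least halve at each step, and they are at least $\ell(x,i)/2$. Each chooses $i$ with probability $1/\ell_c\le2/(i_c-i)$. So $i$ is chosen with probability at most $8/\ell(x,i)$.

The $k$th largest branching scale below $i_0$ has $u\ge k-4$. The $k$th smallest has $v\ge k-4$, since branching requires $2^{i+3}\ge h(x)$. For large $\ell_0$ it follows that
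$$\mathbb P(x\text{ is lost})\le C_\kappa\sum_{i\text{ branching}}\ell(x,i)^{-1-\alpha}\le C_\kappa'\sum_{k\ge0}(\ell_0+\lfloor\theta k\rfloor)^{-1-\alpha}\le\frac12.$$
Fix an outcome in which the set $G$ of surviving points has $w(G)\gtrsim_\kappa1$, and delete the cells that miss $G$.

A cell has at most $J_c=2^{7\kappa\ell_c}$ children, and at most $J_c$ grandchildren. By (12), by (1) and by the choice of $\theta$,
$$J_c\lesssim_\kappa\min\{w(c)^{-1},2^{v_c}\}^{1/300},\qquad J_c^2(\delta_c/m_c)^{1/3}\lesssim_\kappa\lambda^{1/3}2^{-v_c/2}.\tag{13}$$
Along a branch, the positive values of $v_c$ decrease by at least one per step, and at most two cells have $v_c=0$. So the second bound in (13) is summable along branches, and Lemma 18 gives
$$\sum_c\sigma_c^{4/3}\lesssim_\kappa\beta^{4/3}.\tag{14}$$

**Step 2: Orthogonal blocks.** Let $V_c$ consist of the functions on $c\cap G$ that are constant on each grandchild and have mean zero on each child. Here all cells are intersected with $G$, and $V_c=0$ for a leaf. These spaces are mutually orthogonal. Their complement in $L_2(G)$ has dimension at most $C_\kappa$ on each root. By (5) and (14), its $\gamma$-value is $\lesssim_\kappa\beta^{4/3}$.

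Call a grandchild $b$ of $c$ *small* if $p(b\cap G)<m_c/J_c^2$. Let $P_c$ project onto the functions of $V_c$ that vanish on the small grandchildren, and put $\gamma_c=\gamma(P_c)$.

On each child, subtract from $f$ its mean over the grandchildren that are not small, or any one of its values if there are none. The part of the result on the small grandchildren has squared norm at most $\sigma_c^2/J_c$. The other part projects from $L_2(p)$ to $V_c$ inside the range of $P_c$. By (5), the part of $V_c$ omitted by $P_c$ therefore has $\gamma$-value at most $\sigma_c^{4/3}$.

Let $\mathcal C$ be the cells of even depth or those of odd depth, whichever has the larger $\sum\gamma_c$. In the odd case add the roots, with $P_c$ redefined as $0$. Then
$$\sum_{c\in\mathcal C}\gamma_c\ge\frac{w(G)}2-C_\kappa\beta^{4/3},\qquad\sum_{b\preceq c}\gamma_b\le w(c).\tag{15}$$
Here $b\preceq c$ means that $b\in\mathcal C$ is $c$ or a descendant of $c$. The *predecessor* of $c\in\mathcal C$ is its nearest proper ancestor in $\mathcal C$.

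**Step 3: Resampling.** Split $c$ into $C_\kappa\sqrt{\ell_c}$ sets of diameter at most $\delta_c/8$, and choose a representative of each. The *$c$-type* of a $1$-Lipschitz function records its increments from one fixed representative to the others, rounded to multiples of $\delta_c/4$.

Two functions of the same type have a difference of oscillation at most $\delta_c$ on $c$. For large $\ell_0$ there are at most $M_c=2^{\ell_c/2}$ types, and the children of $c$ have diameter at most $\delta_c/M_c$. In particular,
$$\|P_cf\|\le\sigma_c/M_c.\tag{16}$$

Draw independent copies $\omega_c$ at the roots, and give the roots a trivial type $t_c$. For $c\in\mathcal C$ with predecessor $b$, let $t_c$ be the $c$-type of $f(\omega_b)$. Draw $\omega_c$ afresh from the law of $\omega$ conditioned on that type. Each $\omega_c$ then has the law of $\omega$.

At a root, put $f_c=f(\omega_c)$. Otherwise let $f_c$ be $f(\omega_c)$ plus the constant that gives $f_c-f_b$ mean zero on $c\cap G$. Then $|f_c-f_b|\le\delta_c$ on $c$. For $x\in G$, let $F(x)=f_c(x)$, where $c$ is the deepest cell of $\mathcal C$ containing $x$.

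The function $F$ is $6$-Lipschitz. To see this, let $b$ be the deepest cell of $\mathcal C$ containing both $x$ and $y$. The deeper cells containing $x$ have geometrically decreasing gaps, all at most $d(x,y)$. So $|F(x)-f_b(x)|\le2d(x,y)$, and likewise at $y$. For points in different roots, use $|F|\le2d(\cdot,x_0)$ and the spacing of the annuli.

When $P_c\ne0$, the function $F-f_c$ has mean zero on every grandchild of $c$. Hence
$$P_cF=P_cf(\omega_c).\tag{17}$$

Now truncate and center the perturbation:
$$\tilde g_c=P_cg(\omega_c)\,\mathbf 1\{\|P_cg(\omega_c)\|\le\sqrt{J_c}\,\gamma_c^{1/4}\},\qquad g_c=\tilde g_c-\mathbb E[\tilde g_c\mid t_c].$$
Both $g_c$ and $\mathbb E[\tilde g_c\mid t_c]$ have $[\,\cdot\,]_4^4\le\gamma_c$, and the latter takes at most $M_c$ values. Lemma 6 gives
$$\mathbb E\|P_cg\|^2\le\sqrt{J_c\gamma_c},\qquad \mathbb E\big\|\mathbb E[\tilde g_c\mid t_c]\big\|^2\le\sqrt{M_c\gamma_c}.$$
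By (16) and (17), truncation and centering each lose at most $\sigma_c\gamma_c^{1/4}$ of the correlation with $F$. Hölder's inequality, (14) and (15) yield
$$\mathbb E\Big\langle F,\sum_{c\in\mathcal C}g_c\Big\rangle\ge\frac{w(G)}2-C_\kappa\beta.\tag{18}$$
Since $g_c$ vanishes on the small grandchildren, (5) gives $|g_c|\le2J_c^2(\delta_c/m_c)^{1/3}$. By (13),
$$\sum_c|g_c|\lesssim_\kappa\lambda^{1/3}\le\sqrt n.\tag{19}$$

**Step 4: Removing rare types.** Put $k_c=\lfloor\log_2(1/w(c))\rfloor$. Call $c\in\mathcal C$ a *checkpoint of order $k$* if its predecessor $b$ has $k_b=k<k_c$. Checkpoints of the same order are disjoint, and they satisfy $J_c\le J_b^4\lesssim_\kappa2^{k/75}$.

A type at such a checkpoint is *rare* if its probability is less than $\zeta2^{-k/8}$. The constant $\zeta=\zeta(\kappa)>0$ is chosen below. Whenever $t_c$ is rare, delete all $b\preceq c$. Let $g^*$ be the sum of the remaining $g_b$.

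Let $E_c$ be the event that $c$ is the first checkpoint on its branch with a rare type. Then $\mathbb P(E_c)\le M_c\zeta2^{-k/8}$. Put $G_c=\sum_{b\preceq c}g_b$. Its summands are martingale differences with orthogonal ranges, so $[G_c]_4^4\le w(c)$.

Fix $x_c\in c\cap G$, and let $F^c$ have the law of $(F-F(x_c))1_{c\cap G}$ conditioned on $E_c$. By Lemma 6, the deletion at $c$ lowers (18) by at most
$$\mathbb P(E_c)^{1/2}\,[F^c]_{4/3}\,w(c)^{1/4}.$$

Combine independent copies of the $F^c$ of order $k$, with independent signs, and assign the value $0$ at $x_0$. Since $|F^c|\le36\ell_c^\alpha\delta_c$, the result is $O(\max_c\ell_c^\alpha)$-Lipschitz on its domain. The maximality of $T=1$ gives
$$\Big(\sum_c[F^c]_{4/3}^{4/3}\Big)^{3/4}\lesssim\max_c\ell_c^\alpha.$$
By Hölder and the bound on $J_c$, the total loss of order $k$ is $\lesssim_\kappa\zeta^{1/2}2^{-k/16+k/75}$. For small enough $\zeta$,
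$$\mathbb E\langle F,g^*\rangle\ge\frac{w(G)}4-C_\kappa\beta.\tag{20}$$

**Step 5: The perturbation is hidden.**

**Lemma 19.** *There is $\tau=\tau(\kappa)>0$ such that $\mathbb E\exp(\tau\langle g^*,g^{*\prime}\rangle)\le2$.*

*Proof.* Run the construction twice independently, revealing predecessors first. Then $\langle g^*,g^{*\prime}\rangle=\sum_cX_c$, where $X_c=\langle g_c,g_c'\rangle$ if $c$ remains in both runs and $X_c=0$ otherwise. These are martingale differences, with $|X_c|\le4J_c\sqrt{\gamma_c}\lesssim_\kappa1$. Put
$$S_c=\mathbb E[\langle g_c,g_c'\rangle^2\mid t_c,t_c'],\qquad\text{so that}\quad S_c\le16J_c^2\gamma_c\quad\text{and}\quad\mathbb ES_c\le\gamma_c.$$

For a root or checkpoint $c$, let $Z_c$ be the sum of $S_b$ over those $b\preceq c$ for which no checkpoint from $c$ to $b$, inclusive, is rare in either run. The total conditional variance of the martingale is $Z=\sum_{\text{roots}}Z_c$. For small $\tau$ we have $\mathbb E\exp(2\tau\sum X_c-4\tau^2Z)\le1$. By Cauchy–Schwarz,
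$$\mathbb Ee^{\tau\sum X_c}\le\big(\mathbb Ee^{4\tau^2Z}\big)^{1/2}.\tag{21}$$

Let $U_c=\mathbb E[Z_c\mid t_c,t_c']$. It has mean at most $w(c)$, and it vanishes if either type is rare. The two types are independent, so at a checkpoint of order $k$,
$$U_c\le\zeta^{-2}2^{k/4}w(c).$$
We prove, by induction from the leaves, that for small $\rho=\rho(\kappa)>0$,
$$\mathbb E[e^{\rho Z_c}\mid t_c,t_c']\le\exp\big(\rho(1+2^{-k_c/2})U_c\big).\tag{22}$$

We may assume that neither type is rare. Put $k=k_c$ and $\mathcal B=\{b\preceq c:k_b=k\}$. Let $\mathcal E$ be the set of checkpoints whose predecessor lies in $\mathcal B$. Given the draws in $\mathcal B$, the subtrees at $\mathcal E$ are independent, and their laws depend only on their types. By induction, the left side of (22) is at most
$$\mathbb E\big[\exp\big(\rho(1+2^{-(k+1)/2})\tilde Z\big)\mid t_c,t_c'\big],\qquad\tilde Z=\sum_{b\in\mathcal B}S_b+\sum_{e\in\mathcal E}U_e.$$
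Here $\mathbb E[\tilde Z\mid t_c,t_c']=U_c$, and (13) and (15) give $0\le\tilde Z\lesssim_\kappa2^{k/4}w(c)\le2^{-3k/4}$. Using $e^y\le1+y+y^2$ for $0\le y\le1$, we obtain the bound
$$\exp\big(\rho(1+2^{-(k+1)/2})(1+C_\kappa\rho2^{-3k/4})U_c\big).$$
For small $\rho$ this implies (22).

The roots are independent and $\sum_{\text{roots}}U_c\le1$, so $\mathbb Ee^{\rho Z}\le e^{2\rho}$. Together with (21), this proves the lemma. ∎

By Lemma 19 and (19), $g^*/(C_\kappa\sqrt n)$ is $n$-hidden. Since $F$ is $6$-Lipschitz, $H(n,9\varepsilon)$ gives $\mathbb E\langle F,g^*\rangle\lesssim_\kappa\beta$. Comparing with (20), we conclude that $\beta\gtrsim_\kappa w(G)\gtrsim_\kappa1$. This completes the proof of Proposition 14. ∎

Finally, we record how much of the formula is visible in net sizes.

**Corollary 20 (The Limits of Net Sizes).** *With $N_j$ as in the proof of Theorem 3,*
$$n^*(X,C\varepsilon)\lesssim\Big(\sum_{j:\,|N_j|\ge2}\big(4^j|N_j|^{1/2}\big)^{2/3}\Big)^{3/2}.\tag{23}$$
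*Moreover, for every $L\ge1$ there are spaces $X_1,X_2$ of diameter $1/2$, whose net sizes agree up to universal factors at every scale, such that for $\varepsilon=2^{-L}/C$,*
$$n^*(X_1,\varepsilon)\asymp L^{3/2}/\varepsilon^2\qquad\text{and}\qquad n^*(X_2,\varepsilon)\lesssim L^{1/2}/\varepsilon^2.$$

*Proof.* The nearest-point maps $N_j\to N_{j+1}$ define nested partitions of $N$. The $j$th martingale difference of a $1$-Lipschitz function has norm $O(2^j\varepsilon)$ and lies in a space of dimension less than $|N_j|$. Lemma 6 gives
$$\mathcal S(N)^{2/3}\lesssim\sum_{j:\,|N_j|\ge2}|N_j|^{1/3}(2^j\varepsilon)^{4/3},$$
and (23) follows from Theorem 3.

Let $X_1=\{1,\dots,16\}^L$, with distance $2^{-j}$ between words that first differ at position $j$. Its doubling dimension is $4$. With independent signs, the function $\frac14\sum_j2^{-j}\xi_{x_1\dots x_j}$ is $1$-Lipschitz. Under the uniform distribution, level $j$ supplies $15\cdot16^{j-1}$ eigenvalues of size at least $64^{-j}/16$. Together with the preceding bound, this gives $\mathcal S(X_1)\asymp L^{3/2}$.

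Let $X_2$ be a disjoint union of sets $A_1,\dots,A_L$ with $|A_j|=16^j$. Distinct points of $A_j$ and $A_k$, for $j\le k$, are at distance $2^{-j}$. A $1$-Lipschitz function vanishing at a point of $A_L$ is bounded by $2^{-j}$ on $A_j$. Lemma 6 gives $\mathcal S(p)^{2/3}\le\sum_jp(A_j)^{2/3}\le L^{1/3}$ for every $p$.

In both spaces the $2^{-j}$-nets have size $\asymp16^{\min(j,L)}$. Theorem 3 gives the two claims. ∎

## 4 Future Work

We do not know whether $\chi$ can be replaced by a universal constant. The doubling assumption is used to build the forest and to keep the number of types small, and we have not tried to optimize $C_\kappa$.

Our results concern samples only. The quantity $\mathcal S(p)$ is the value of a concave maximization over a polytope that may have exponentially many vertices, and we give no polynomial-time approximation of it. Removing the constant factor in the radius, as has been done for $L_1$-testing, also remains open.
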